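\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\sub}{\operatorname{sub}}

\title{Equitability with Subsidy: A Short Proof and a Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider allocating $m\ge1$ indivisible items to $n\ge2$ agents whose marginal values lie in $[-1,1]$, and paying a subsidy so that all agents end up equally well off. Wang and Wei (2025) bounded the subsidy needed by $n-1$ for objective valuations, together with equitability up to one item (EQ1), and by $m+n-2$ for additive valuations of mixed items. First, we derive these guarantees from one polynomial-time greedy pass and one chain of three inequalities. The same proof improves $m+n-2$ to $\max\{n-1,m\}$, which matches their lower bound. Second, by a separate short argument, we attain the subsidy bound $\max\{n-1,m\}$ in polynomial time for arbitrary valuations with marginal values in $[-1,1]$. Both algorithms use only value queries.
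\end{abstract}

\section{Introduction}
An allocation is \emph{equitable} (EQ) when all agents derive the same value from their own bundles. Indivisible items can make this impossible: if two heirs both want the only painting in an estate, one of them is left behind. One remedy is to tolerate a difference that disappears when a single item is ignored, which is \emph{equitability up to one item} (EQ1). Another is to make up the difference with outside money, called a \emph{subsidy}.

Wang and Wei~\cite{WW} studied the subsidy needed for $n$ agents and $m$ items when marginal values lie in $[-1,1]$. Their main theorem \cite[Theorem~1]{WW} gives two polynomial-time guarantees. For \emph{objective} valuations, where each item is a good for everybody or a chore for everybody, there is an EQ1 allocation that needs a subsidy of at most $n-1$. For additive valuations, where agents may disagree about the sign of an item, there is an allocation that needs at most $m+n-2$. They also gave a lower bound of $\max\{n-1,m\}$, and left the gap open for additive and more general valuations. This paper is about two questions:
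\begin{quote}
\emph{Do the two guarantees have a short common proof? What is the exact worst-case subsidy for mixed items?}
\end{quote}

\subsection{Our Contribution}
Table~\ref{tab} lists the results. Throughout, $n\ge2$, $m\ge1$, and marginal values lie in $[-1,1]$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
Valuations & Lower bound \cite{WW} & Upper bound in \cite{WW} & This paper\\
\midrule
Objective & $n-1$ & $n-1$, with EQ1 & $n-1$, with EQ1 (Thm~\ref{thm:main})\\
Additive & $\max\{n-1,m\}$ & $m+n-2$ & $\max\{n-1,m\}$ (Thm~\ref{thm:main})\\
Arbitrary & $\max\{n-1,m\}$ & none & $\max\{n-1,m\}$ (Thm~\ref{thm:general})\\
\bottomrule
\end{tabular}
\caption{Worst-case total subsidy for equitability. Objective valuations need not be additive, and they include the goods-only and chores-only settings.}
\label{tab}
\end{table}

\begin{itemize}
\item Theorem~\ref{thm:main} proves all the guarantees of \cite[Theorem~1]{WW}, with the optimal bound in the additive case. The original proof carries two invariants through an induction with cases and subcases, and then treats leftover items separately. Ours has no invariant to maintain and no leftover items. For each pair of agents, it looks at one moment of the run.
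\item Theorem~\ref{thm:general} extends the bound $\max\{n-1,m\}$ to arbitrary valuations, which settles the open question. It is not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

The theorem in \cite{WW} is phrased in terms of a particular procedure, the Squeeze Algorithm. We prove its guarantees for a different procedure. Some change is necessary, since the Squeeze Algorithm as printed can violate EQ1 when marginal values are zero (Remark~\ref{rem:squeeze}).

\subsection{Related Work}
Giving goods to the poorest agent and chores to the richest is a known rule. For additive goods and additive chores, see Gourv\`es et al.~\cite{GMT} and Freeman et al.~\cite{F19,F20}. For mixtures of goods and chores, Aleksandrov~\cite{Al} analyzes the rule by induction under the name of jealousy-freeness. Hosseini and Sethia~\cite{HS} use it to obtain EQ1 for additive objective valuations. Bil\`o et al.~\cite{BLV} obtain EQ1 for non-additive objective valuations, given the partition into goods and chores. Thus the existence of EQ1 allocations for objective valuations is known. These results do not cover the subsidy bound for agents who disagree about signs, where EQ1 allocations may not exist~\cite{HS}.

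Looking at the last item an agent receives goes back at least to Graham's analysis of list scheduling~\cite{Gr}. We apply this idea to a pair of agents. We also add an order on the items, which lets the same argument handle disagreement, and a test that removes the need to know the partition. The Lift step in Section~\ref{sec:general} resembles the last step of the algorithm of Hosseini et al.~\cite[Algorithm~3]{HPSY} for nonnegative valuations, where one remaining item each brings the agents up to a common threshold.

Subsidies for envy-freeness were studied by Halpern and Shah~\cite{HSh} and Brustle et al.~\cite{Br}, and for additive mixed items by Lu et al.~\cite{LMS}. Aziz~\cite{Az} combines envy-freeness and equitability by monetary transfers. Our proofs rely on none of the results cited here.

\section{Preliminaries}
Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m\ge1$ items. (A single agent needs no subsidy.) Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}$ with $v_i(\emptyset)=0$, accessed by value queries. For $e\notin S$, write $\Delta_i(S,e)=v_i(S\cup\{e\})-v_i(S)$. We always assume $|\Delta_i(S,e)|\le1$.

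An item $e$ is a \emph{good} for $i$ if $\Delta_i(S,e)\ge0$ for all $S$, and a \emph{chore} for $i$ if $\Delta_i(S,e)\le0$ for all $S$. The valuations are \emph{objective} if each item is a good for all agents or a chore for all agents. The goods setting and the chores setting, in which all valuations are non-decreasing or all are non-increasing, are special cases. The valuations are \emph{additive} if $v_i(S)=\sum_{e\in S}v_i(\{e\})$ for all $i$ and $S$.

An \emph{allocation} $\A=(A_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles. A \emph{partial allocation} may leave items out. The words \emph{poorest} and \emph{richest} refer to the values $v_i(A_i)$, and ties are broken arbitrarily.

\subsection{Fairness Notions}
\begin{definition}[EQ1]
An allocation $\A$ is EQ1 if, for all distinct $i,j$ with $A_i\cup A_j\neq\emptyset$, some $e\in A_i\cup A_j$ satisfies $v_j(A_j\setminus\{e\})\le v_i(A_i\setminus\{e\})$.
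\end{definition}
This implies the version in \cite{WW}, which constrains only pairs of nonempty bundles.

\begin{definition}[Minimum subsidy]
For a possibly partial allocation $\A$, let $\sub(\A)$ be the least sum of payments $p_i\ge0$ that make $v_i(A_i)+p_i$ the same for all agents.
\end{definition}
The common level cannot lie below the value of a richest agent $j$, and that level is feasible. Hence
\begin{equation}\label{eq:sub}
\sub(\A)=\sum_{i\in N}\bigl(v_j(A_j)-v_i(A_i)\bigr).
\end{equation}
In particular, $\sub(\A)\le n-1$ if every agent is within $1$ of a richest agent.

\section{Bounding Subsidy for Objective and Additive Valuations}
We first recall the lower bounds, which show what to aim for, and then match them.

\subsection{The Lower Bounds}
\begin{proposition}[Wang and Wei {\cite[Proposition~2]{WW}}]\label{prop:lower}
There is an additive goods instance in which every allocation needs a subsidy of $n-1$. There is an additive instance in which every allocation needs at least $m$.
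\end{proposition}
\begin{proof}
For the first instance, let everybody value one item at $1$ and the other items at $0$. For the second, let one agent value every item at $1$, and let the other agents value every item at $-1$. If the first agent receives $k$ items, then \eqref{eq:sub} equals $(n-1)k+(m-k)\ge m$.
\end{proof}

\subsection{The Upper Bounds}
Algorithm~\ref{alg:main} hands out the items that somebody dislikes first. Such an item goes to the richest agent for whom it is a chore, and any other item goes to a poorest agent. The test in line~\ref{line:test} is needed because an algorithm with only value queries is not told which items are chores. For additive valuations, it simply asks whether everybody values $e$ nonnegatively.

\begin{algorithm}[ht]
\caption{Chores-First Algorithm}\label{alg:main}
\KwIn{An instance with objective or additive valuations}
Start with empty bundles, and list first the items $e$ with $v_i(\{e\})<0$ for some $i$\;
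\ForEach{item $e$, in this order}{
\eIf{$\Delta_i(A_i\setminus\{x\},e)\ge0$ for all $i\in N$ and $x\in M$\label{line:test}}
{call $e$ \emph{positive}, and give it to a poorest agent\;}
{call $e$ \emph{negative}, and give it to a richest agent among those with $\Delta_i(A_i,e)\le0$\label{line:neg}\;}
}
\Return $\A$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For objective or additive valuations, Algorithm~\ref{alg:main} computes an allocation $\A$ in polynomial time, with the following guarantees.
\begin{enumerate}
\item[(a)] If the valuations are objective, then $\A$ is EQ1 and $\sub(\A)\le n-1$.
\item[(b)] If the valuations are additive, then $\sub(\A)\le\max\{n-1,m\}\le m+n-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
A negative item has a strictly negative marginal value for somebody. So every agent qualifies in line~\ref{line:neg} in case (a), and some agent qualifies in case (b). In both cases the item is a chore for its recipient. Each item takes $O(m+n)$ queries.

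Fix distinct agents $i,j$ with $A_i\cup A_j\ne\emptyset$. Call an item \emph{adverse} if it is a positive item of $A_j$ or a negative item of $A_i$. Let $e$ be the last adverse item, and let $\B$ be the partial allocation just before $e$ was assigned. If there is no adverse item, let $\B$ be empty and let $e$ be any item of $A_i\cup A_j$. Consider the chain
\begin{equation}\label{eq:chain}
v_j(A_j\setminus\{e\})\;\le\;v_j(B_j)\;\overset{(*)}{\le}\;v_i(B_i)\;\le\;v_i(A_i\setminus\{e\}).
\end{equation}
The first inequality holds because $A_j\setminus\{e\}$ arises from $B_j$ by adding negative items, which are chores for $j$. The last holds because $A_i\setminus\{e\}$ arises from $B_i$ by adding positive items, each of which passed line~\ref{line:test} with $x=e$. So whenever $(*)$ holds, $e$ witnesses EQ1 for this pair. Then also $v_j(A_j)-v_i(A_i)\le1$, since $e$ lies in only one of the two bundles.

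(a) Inequality $(*)$ always holds: either $e$ went to $j$ as a poorest agent, or $e$ went to $i$ as a richest agent, or $\B$ is empty. Hence $\A$ is EQ1 and $\sub(\A)\le n-1$.

(b) By additivity, the negative items are exactly those listed first. Take $j$ to be a richest agent in $\A$. If $A_j$ contains a positive item, then for every $i\ne j$ the last adverse item is positive. It went to $j$ as a poorest agent, so $(*)$ holds and $\sub(\A)\le n-1$. Otherwise $v_j(A_j)\le0$, and \eqref{eq:sub} gives $\sub(\A)\le-\sum_i v_i(A_i)\le\sum_i|A_i|=m$.
\end{proof}

\begin{remark}\label{rem:squeeze}
The Squeeze Algorithm \cite[Algorithm~1]{WW} gives a richest agent an item of nonpositive marginal value whenever there is one. Failing that, it gives a poorest agent an item of nonnegative marginal value. Take three goods, $v_1(S)=\min\{|S|,1\}$ and $v_2(S)=|S|/4$, and break the initial tie in favor of agent~2. Agent~2 receives one good, and agent~1 receives the next. Agent~1 is now richest and receives the third, whose marginal value to her is zero. The final values are $1$ and $1/4$, and agent~1 still has value $1$ after either of her goods is removed. So the output is not EQ1. The example does not affect the subsidy bounds in \cite{WW}.
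\end{remark}

\section{Bounding Subsidy for Arbitrary Valuations}\label{sec:general}
For arbitrary valuations, the sign of a marginal value can depend on the bundle, so chores cannot be set apart in advance. Algorithm~\ref{alg:general} instead allocates as much as it can without exceeding the current highest value. When it gets stuck, any remaining item lifts any agent above that value, and it gives one item to each agent.

\begin{algorithm}[ht]
\caption{Fill-and-Lift Algorithm}\label{alg:general}
\KwIn{An instance with arbitrary valuations}
Start with empty bundles\;
\While{some item is unallocated}{
$t\leftarrow\max_i v_i(A_i)$\;
\emph{Fill:} as long as $v_i(A_i\cup\{e\})\le t$ for some agent $i$ and unallocated item $e$, give $e$ to $i$\;
\emph{Lift:} list the agents from poorest to richest, and go through the list once, giving each agent any one unallocated item, as long as items remain\;
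}
\Return $\A$\;
\end{algorithm}

\begin{theorem}\label{thm:general}
For arbitrary valuations with marginal values in $[-1,1]$, Algorithm~\ref{alg:general} computes in polynomial time an allocation $\A$ with $\sub(\A)\le\max\{n-1,m\}$. No smaller bound holds for all such instances with $n$ agents and $m$ items.
\end{theorem}

\begin{proof}
Every round allocates at least one item, and the algorithm makes $O(nm^2)$ queries in total. Tightness follows from Proposition~\ref{prop:lower}.

Consider a Lift step that allocates at least one item, and let $u_i\le t$ be the value of agent $i$ when it starts. Since Fill has stopped, any remaining item raises any agent above $t$. Hence every $u_i$ lies in $(t-1,t]$, and every agent who is served ends in $(t,t+1]$. If $i$ is served and $j$ is not, then $i$ ends with value at most $u_i+1\le u_j+1$. So after the step any two values differ by at most $1$, and the minimum subsidy is at most $n-1$. This proves the bound if the last item is allocated in a Lift step.

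Suppose instead that the last item is allocated in a Fill step. Let $t$ be the threshold of that round, let $k$ be the number of items allocated before it, and track $D=\sum_i(t-v_i(A_i))$. At the start of the round, $D$ is the minimum subsidy of the current partial allocation. If this is the first round, then $D=0=k$. Otherwise the preceding Lift step served all $n$ agents, so $D\le n-1<k$. Each of the other $m-k$ items increases $D$ by at most $1$. No value exceeds $t$ at the end, so $\sub(\A)\le D\le k+(m-k)=m$.
\end{proof}

\section{Conclusion and Future Work}
With marginal values in $[-1,1]$, the worst-case subsidy for equitability is exactly $n-1$ for objective valuations, and exactly $\max\{n-1,m\}$ for additive or arbitrary valuations. Both of our algorithms choose the order in which the items are allocated. It would be interesting to determine the optimal subsidy for mixed items when they arrive online and must be assigned immediately.

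\end{document}
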